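# Two Spectra Determine an Uncorrelated Scale-free Network Ensemble with Light-tailed Bond Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the density of states of a tree-like random network determines the ensemble behind it. The ensemble consists of a degree distribution $p_k$, without degree correlations, and a distribution $D$ of independent positive bond strengths. We assume that $D$ has a finite exponential moment and that the mean degree is finite, so every scale-free exponent $\gamma>2$ is allowed. One Laplacian density of states does not in general determine the pair $(p,D)$. We prove that the densities of states at any two different, known bond dilutions do, whether these lie below, at or above the percolation threshold. If $D$ is known, one density of states determines $p$. The same results hold for the connectivity matrix when the squared strengths have a finite exponential moment.

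## I. INTRODUCTION

Gels, branched polymers and many other networks are modeled by random graphs with a prescribed degree distribution $p_k$ [1], which for scale-free networks decays as $k^{-\gamma}$. If the bonds carry strengths $\mu$, these form the connectivity matrix $\mathbf C$. Diffusion and mechanical relaxation are then governed by the Laplacian $A_{ik}=\delta_{ik}\sum_jC_{jk}-C_{ik}$, through its density of states $\rho$.

Jasch, von Ferber and Blumen [2] derived an integral equation that gives $\rho$ from $p_k$ and the strength distribution $D$. They used it to follow the spectrum of scale-free networks up to the percolation threshold. This direct problem has been studied extensively [3,4], and there are rigorous results on the limiting spectrum [5] and on its lower edge [6,7].

Here we ask the converse question. A relaxation experiment sees only $\rho$, in which degrees and strengths are mixed, since a fast mode may come from a hub or from a strong bond. Can the two be separated by comparing spectra at different stages of percolation?

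Earlier work gives partial information. The spectral tail of $\mathbf C$ reveals $\gamma$ [3]. Moments of $\rho$ can be computed by counting closed walks [8]. In the work closest to our question, Mauroy and Hendrickx [9] use low Laplacian moments to estimate low moments of the degrees, also for random strengths with known statistics. Spectral densities have been used to fit parametric models [10], and Ref. [11] asks whether an individual sparse graph is determined by its eigenvalues. For a scale-free ensemble, however, only finitely many moments exist, so they cannot identify $p_k$. We know of no published uniqueness theorem for such ensembles, even for $\mu=1$.

We prove that two dilutions determine both $p$ and $D$, provided the mean degree is finite and the strengths are positive and have an exponential moment. One spectrum suffices if $D$ is known, but not in general. This resembles Borg's theorem that two spectra determine a Sturm–Liouville potential [12], with dilution replacing the change of boundary condition.

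The two ingredients separate because they respond differently to the fraction $\eta$ of retained bonds. At large spectral parameter $s$, a change of $D$ shifts the Laplacian log-determinant by a term proportional to $\eta s^{-n}$, for some $n\ge2$. A change of $p$ at the same order in $s$ gives a term proportional to $\eta^ns^{-n}$. The two can cancel for only one $\eta$. The main work is to justify this without higher moments of the degrees, and to exclude changes of $p$ that are invisible at every order in $1/s$.

## II. DILUTED RANDOM GRAPHS WITH ARBITRARY DEGREE DISTRIBUTIONS

An *ensemble* is a pair $(p,D)$. The degree distribution has mean $m\in(0,\infty)$ and generating function $G_0(\phi)=\sum_kp_k\phi^k$, and we put $q_k=kp_k/m$. The starting vertex receives $k$ bonds with probability $p_k$. Every later vertex receives $k-1$ further bonds with probability $q_k$. Each bond has an independent strength $\mu\ge0$ with law $D\ne\delta_0$. Unless stated otherwise, $D$ may have an atom at zero.

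We treat both matrices together. For $s>0$ set

$$
\begin{aligned}
&\text{case A (Laplacian):}&&\xi=\mu,&&\sigma=s,&&y(\mu,v)=\frac{\mu}{1+\mu v},\\
&\text{case C (connectivity matrix):}&&\xi=\mu^2,&&\sigma=s^2,&&y(\mu,v)=\mu^2v .
\end{aligned}\tag{1}
$$

Brackets denote averages, and $\bar\xi=\langle\xi\rangle$. Throughout we assume

$$\langle e^{\epsilon\xi}\rangle<\infty\quad\text{for some }\epsilon>0.\tag{2}$$

Stop the growth after $g$ steps, and let $\rho^{(g)}$ be the averaged spectral measure of the resulting finite matrix at the starting vertex. The density of states $\rho=\rho[p,D]$ is the weak limit of $\rho^{(g)}$, whose existence is shown below. When all clusters are finite, this is the cluster average of Ref. [2]. Its relation to the eigenvalues of large finite graphs is treated in Ref. [5].

We use the transforms

$$R(s)=\int\frac{\rho(d\lambda)}{s+\lambda}\ \ \text{(A)},\qquad R(s)=\int\frac{s\,\rho(d\lambda)}{s^2+\lambda^2}\ \ \text{(C)},$$

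and the log-determinant per vertex

$$\Phi(s)=\int_s^\infty\Big[\frac1{s'}-R(s')\Big]ds'.\tag{3}$$

Retaining each bond with probability $\eta\in(0,1]$ replaces $D$ by $D_\eta=\eta D+(1-\eta)\delta_0$. Alternatively, it replaces $p$ by the law $p^{[\eta]}$ with generating function $G_0(1-\eta+\eta\phi)$. Indeed, the generating function $G_0'/m$ for the further bonds undergoes the same substitution, so both descriptions give the same cluster of the starting vertex. Hence

$$\rho[p,D_\eta]=\rho[p^{[\eta]},D].\tag{4}$$

Finally, let $(p^0,D^0)$ and $(p^1,D^1)$ have the same $m$ and the same $\bar\xi$. The *segment* joining them is the family

$$p^\theta=(1-\theta)p^0+\theta p^1,\qquad D^\theta=(1-\theta)D^0+\theta D^1,\qquad 0\le\theta\le1 .$$

Along it, $q^\theta$ is also affine in $\theta$. A single ensemble is a constant segment. All estimates below are uniform in $\theta$.

## III. DERIVATION OF THE INTERPOLATION IDENTITY

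### A. The recursion

On a finite tree, let $V$ be the diagonal element at the root of $(s+\mathbf A)^{-1}$ or of $(s+i\mathbf C)^{-1}$. The Schur complement formula gives

$$V=\Big[s+\sum_jy(\mu_j,V_j)\Big]^{-1},$$

where the $V_j$ are the same quantities for the detached subtrees. Given a law $\pi$, let $Y_j=y(\mu_j,V_j)$ be independent, with $\mu_j\sim D^\theta$ independent of $V_j\sim\pi$. Define $T_{\theta,s}\pi$ as the law of $(s+Y_1+\dots+Y_{k-1})^{-1}$, with $k\sim q^\theta$.

Let $\mathcal P_s$ be the set of laws on $[0,1/s]$ that give weight at least $1/2$ to $[1/(4s),1/s]$. For a signed measure $\nu$ of total mass zero, put $\|\nu\|=\int|\nu([0,v])|\,dv$. Then $\|\pi-\pi'\|$ is the minimum of $\langle|V-V'|\rangle$ over couplings, and $\mathcal P_s$ is convex and complete. We also write $Z=(\sigma/s)Y$. For $s\ge1$ and $\pi\in\mathcal P_s$ we have $0\le Y\le Z\le\xi$.

The following contraction argument is modeled on that of Ref. [5], where the degrees have finite variance.

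**Lemma 1.** *There is $s_0\ge1$ such that, for $s_0\le s\le s'\le2s$, the map $T_{\theta,s'}$ sends $\mathcal P_s$ into itself with Lipschitz constant at most $1/2$. The iterates $T_{\theta,s}^g\delta_{1/s}$ converge to a fixed point $\pi_{\theta,s}$, which is locally Lipschitz in $(\theta,s)$ for $s>s_0$.*

*Proof.* The output is at most $1/s$. It is at least $1/(4s)$ whenever $\xi_1+\dots+\xi_{k-1}\le2\sigma$, an event whose probability tends to one. This proves invariance.

There is $c>0$ such that $\Pr(Z\ge c)\ge c$ for all $s\ge1$ and $\pi\in\mathcal P_s$. In case A this follows from $Z\ge\xi/(1+\xi)$. In case C, given $\xi$, we have $Z\ge\xi/4$ with probability at least $1/2$. The binomial Chernoff bound now gives

$$\big\langle(\sigma+Z_1+\dots+Z_n)^{-2}\big\rangle\le\frac1{(\sigma+c^2n/2)^2}+\frac{e^{-cn/8}}{\sigma^2}\le\frac{C}{(\sigma+n)^2}.\tag{5}$$

Take independent copies $(Y_j,Y_j')$ of a coupling of two such inputs. Let $\hat V,\hat V'$ be the outputs, formed with the same $k$ and $s'$. Then

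$$|\hat V-\hat V'|\le\sum_{j<k}\hat V\hat V'\,|Y_j-Y_j'| .$$

In the $j$th term, drop $Y_j$ and $Y_j'$ from the denominators of $\hat V$ and $\hat V'$. Independence, the Cauchy–Schwarz inequality, Eq. (5) and $(\sigma/s)^2\le\sigma$ yield

$$\langle|\hat V-\hat V'|\rangle\le\Lambda(s)\langle|Y-Y'|\rangle,\qquad \Lambda(s)=C'\sum_k(q_k^0+q_k^1)\frac{k\sigma}{(\sigma+k)^2}.\tag{6}$$

By dominated convergence $\Lambda(s)\to0$. Since $|\partial_vy|\le\mu^2$, the Lipschitz constant is at most $\Lambda(s)\langle\mu^2\rangle\le1/2$ for large $s$. As $\delta_{1/s'}\in\mathcal P_s$, the iterates converge within $\mathcal P_s$.

It remains to check that $T_{\theta,s'}\pi$ is Lipschitz in the parameters, since the fixed point of a uniform contraction inherits this property. For $s'$ and for $q^\theta$ this is immediate. For $D^\theta$ it follows from Eq. (6), because the mixtures can be coupled with $\langle|Y-Y'|\rangle\le2\bar\xi|\theta-\theta'|$. ∎

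By Lemma 1, the transforms of $\rho^{(g)}$ converge for $s>s_0$ to

$$R(s)=\sum_kp_k\big\langle(s+Y_1+\dots+Y_k)^{-1}\big\rangle,\tag{7}$$

evaluated at the fixed point. In case A the $\rho^{(g)}$ live on $[0,\infty)$ and have first moment $m\bar\xi$. In case C they are symmetric and have second moment $m\bar\xi$. They are therefore tight, and Eq. (7) identifies every subsequential limit. Thus $\rho$ exists.

From now on $V,V'$ are independent with law $\pi_{\theta,s}$, and $U=sV$, $U'=sV'$. The fixed point equation reads

$$U\overset{d}{=}\frac{\sigma}{\sigma+Z_1+\dots+Z_{k-1}},\qquad k\sim q^\theta,\tag{8}$$

where $Z=\xi/(1+\xi U/\sigma)$ in case A and $Z=\xi U$ in case C. Since $Z_j\le\xi_j$, we have $U\to1$ in probability as $s\to\infty$. Hence the continuous function

$$w(s)=\langle Z\rangle/\bar\xi$$

tends to $1$.

By Eq. (7) and symmetry, $1-sR=\sum_kkp_k\langle Z_1/(\sigma+Z_1+\dots+Z_k)\rangle$. With Eq. (8) this becomes

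$$\sigma[1-sR(s)]=m\Big\langle\frac{\sigma ZU'}{\sigma+ZU'}\Big\rangle=m\bar\xi\,w\,\langle U\rangle+O(1/\sigma).\tag{9}$$

In particular the integral (3) converges, and $\rho$ determines the product $m\bar\xi$.

### B. Variation of the ensemble

On a segment, define

$$H=G_0^0-G_0^1,\qquad \phi(x)=\langle e^{-xZ}\rangle,\qquad Q=U+U'\ \text{(A)},\quad Q=UU'\ \text{(C)}.$$

In case A, $\phi$ is the order parameter of Ref. [2] at $\lambda=-s$, up to a rescaling of $x$. For $0\le\phi\le1$ both numbers $1-G_0^i(\phi)$ lie in $[0,m(1-\phi)]$, so

$$|H(\phi)|\le m(1-\phi).\tag{10}$$

The next identity rests on the stationarity of the Bethe free energy, a standard tool of the cavity method [13]. The dependence of such limits on the degree law is studied by other means in Ref. [14].

**Lemma 2.** *For $s>s_0$,*

$$\partial_\theta\Phi_\theta(s)=\int_0^\infty\frac{dx}{x}\,e^{-\sigma x}H(\phi(x))+\frac m2\int(D^1-D^0)(d\mu)\,\Big\langle\ln\Big(1+\frac{\xi Q}{\sigma}\Big)\Big\rangle,\tag{11}$$

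*where the last average is over $Q$ only.*

*Proof.* In case A put $J_0=\ln(1+\mu v+\mu v')$ and $J_1(v)=\ln(1+\mu v)$. In case C put $J_0=\ln(1+\mu^2vv')$ and $J_1=0$. The symmetric function $J=J_0-J_1(v)-J_1(v')$ satisfies

$$\ln[1+v'y(\mu,v)]=J_0-J_1(v)=J+J_1(v'),\qquad|\partial_v\partial_{v'}J|\le\mu^2.\tag{12}$$

For an arbitrary input law $\pi$ define

$$B(\theta,s,\pi)=\sum_kp_k^\theta\Big\langle\ln\Big(1+\frac{Y_1+\dots+Y_k}{s}\Big)\Big\rangle-\frac m2\iint\langle J\rangle_\mu\,\pi(dv)\pi(dv').$$

In all differentiations below, the average multiplying $p_k^\theta$ and its derivative are $O(k)$, so we may differentiate term by term.

Work near a given $s>s_0$, inside a single set $\mathcal P_{s_1}$ with $s_0\le s_1<s<2s_1$. Let $\pi=\pi_{\theta,s}$, let $\pi'\in\mathcal P_{s_1}$, and put $\nu=\pi'-\pi$ and $\pi_r=\pi+r\nu$. Differentiating the law of one $Y_j$ at a time, and using $kp_k=mq_k$, Eq. (12) and $\int d\nu=0$, we find

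$$\frac{d}{dr}B(\theta,s,\pi_r)=m\iint\langle J\rangle_\mu\,\nu(dv)\,(T_{\theta,s}\pi_r-\pi_r)(dv').$$

By Lemma 1, $\|T_{\theta,s}\pi_r-\pi_r\|\le2\|\nu\|$. Integration by parts in both variables gives

$$|B(\theta,s,\pi')-B(\theta,s,\pi)|\le2m\langle\mu^2\rangle\,\|\pi'-\pi\|^2.$$

The fixed point is locally Lipschitz, so its motion contributes only at second order. The derivatives of $B(\theta,s,\pi_{\theta,s})$ may therefore be taken at fixed $\pi$.

The $s$ derivative is $R-1/s$, by Eq. (7). Also $B(\theta,s,\pi_{\theta,s})=O(1/\sigma)$. Hence $B(\theta,s,\pi_{\theta,s})=\Phi_\theta(s)$.

In the $\theta$ derivative, the variation of $p^\theta$ gives the first term of Eq. (11), because

$$\ln(1+u/\sigma)=\int_0^\infty\frac{dx}x\,e^{-\sigma x}(1-e^{-ux}).\tag{13}$$

The variation of $D^\theta$ gives the integral against $D^1-D^0$ of

$$m\langle J_0-J_1(V)\rangle-\tfrac m2\langle J\rangle=\tfrac m2\langle J_0\rangle,$$

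with averages over $V,V'$. This is the second term. ∎

### C. Control of the mean

We need $w$ to be almost constant along a segment. In case C this is not automatic if the degrees have infinite variance.

**Lemma 3.** *(i) Two ensembles satisfy $w-\tilde w=O(1/\sigma)$ if they have the same $\rho$, or if they have the same $p$ and $\bar\xi$.*

*(ii) If the ends of a segment satisfy $w_1-w_0=O(1/\sigma)$, then $w_\theta-w_0=O(1/\sigma)$.*

*Proof.* In case A, $0\le\xi-Z\le\xi^2/\sigma$, so $w=1+O(1/\sigma)$ always.

In case C we have $w=\langle U\rangle$, and the claim for equal $\rho$ follows from Eq. (9). For the other claims, fix $k$ and let $S=Z_1+\dots+Z_{k-1}$, with mean $\bar S=(k-1)\bar\xi w$. Then

$$0\le\Big\langle\frac\sigma{\sigma+S}\Big\rangle-\frac\sigma{\sigma+\bar S}
=\Big\langle\frac{\sigma(S-\bar S)^2}{(\sigma+\bar S)^2(\sigma+S)}\Big\rangle
\le\frac{(k-1)\langle\xi^2\rangle}{(\sigma+\bar S)^2}\le\frac{\langle\xi^2\rangle}{4\sigma\bar\xi w}.$$

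By Eq. (8), it follows that $h(w)=O(1/\sigma)$, where

$$h(u)=u-\sum_kq_k\frac{\sigma}{\sigma+(k-1)\bar\xi u}.$$

For $u\ge1/2$ we have $1\le h'(u)\le3/2$. Since $h$ depends on the ensemble only through $p$ and $\bar\xi$, this completes (i).

In (ii), both $h_0(w_0)$ and $h_1(w_0)$ are $O(1/\sigma)$. As $h_\theta$ is affine in $\theta$, so is $h_\theta(w_0)$. Comparison with $h_\theta(w_\theta)=O(1/\sigma)$ proves the claim. ∎

## IV. INVERSION FOR SCALE-FREE DEGREE DISTRIBUTIONS

The first term of Eq. (11) is close to a Laplace transform of $H$. However, $H$ may change sign infinitely often near $\phi=1$, so its transform may be far smaller than any error bound obtained with absolute values. We therefore compare the error with the transform itself, at well-chosen points. The idea of controlling derivatives at a point of maximal modulus is borrowed from Wiman–Valiron theory [15].

**Lemma 4.** *Let $f$ be measurable with $|f|\le1$, and let $F(z)=\int_0^\infty f(t)e^{-zt}dt$. Fix $K\ge1$ and $0<\kappa\le1/2$, and put $\tau=3Kz^{\kappa-1}$. For each large real $z$, let $b_z$ be analytic on $|t|\le2\tau$, with*

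$$\varepsilon(z)=\sup_{|t|\le2\tau}|b_z(t)-1|\to0 .$$

*Put $E(z)=\int_0^\tau f(t)e^{-zt}b_z(t)\,dt$. Then, for every sufficiently large $z_0$, either*

$$|F(z_0)|\le e^{-Kz_0^\kappa/60},$$

*or $|F(z_0)|\le2|E(z)|$ for some real $z$ with $|z/z_0-1|\le1/5$.*

*Proof.* Put $N=Kz_0^\kappa/60$ and suppose $|F(z_0)|>e^{-N}$. On the disc $|\zeta|\le1/2$ define

$$\Psi(\zeta)=\operatorname{Re}(\zeta^2)+|\operatorname{Im}\zeta|,\qquad W(\zeta)=|F(z_0(1+\zeta))|\,e^{-25N\Psi(\zeta)}.$$

There $\Psi\ge|\zeta|^2$, the function $\Psi$ has Lipschitz constant $2$, and $|F(z_0(1+\zeta))|\le1$. Thus $W(\zeta)\le e^{-N}<W(0)$ for $|\zeta|\ge1/5$.

On each of the upper and lower half discs, $W$ is the modulus of an analytic function. By the maximum principle, its maximum over the disc is attained at a *real* point $\zeta_*$, with $|\zeta_*|<1/5$. Put $z=z_0(1+\zeta_*)$. Maximality gives

$$|F(z)|\ge|F(z_0)|\ge e^{-Kz^\kappa/50}.\tag{14}$$

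Since $50N/z_0\le Kz^{\kappa-1}$, it also gives

$$|F(z')|\le|F(z)|\exp\big(Kz^{\kappa-1}|z'-z|\big)\qquad\text{for }|z'-z|\le z/4 .$$

Let $n_0=\lfloor Kz^\kappa/4\rfloor$. For $1\le n\le n_0$, Cauchy's estimate on the circle of radius $nz^{1-\kappa}/K$ yields

$$|F^{(n)}(z)|\le|F(z)|\,(eKz^{\kappa-1})^n\le|F(z)|\,\tau^n.\tag{15}$$

Now let $I_n=\int_0^\tau t^nf(t)e^{-zt}dt$, so that $|I_n|\le\tau^n$ for all $n$. For $n\le n_0$ and $t\ge\tau$ we have $t^n\le\tau^ne^{z(t-\tau)/2}$, and hence

$$|I_n-(-1)^nF^{(n)}(z)|\le\tau^ne^{-z\tau}.$$

By Eq. (14), $e^{-z\tau}=o(|F(z)|)$. Therefore $I_0=F(z)[1+o(1)]$, and Eq. (15) gives $|I_n|\le2\tau^n|F(z)|$ for $n\le n_0$.

The $n$th Taylor coefficient of $b_z-1$ has modulus at most $\varepsilon(2\tau)^{-n}$. Summing separately over $n\le n_0$ and $n>n_0$, we obtain

$$|E(z)-I_0|\le4\varepsilon|F(z)|+\varepsilon\,2^{-n_0}\le6\varepsilon|F(z)|,$$

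where the last step again uses Eq. (14). Thus $|E(z)|\ge|F(z)|/2\ge|F(z_0)|/2$ for large $z_0$. ∎

**Proposition 5.** *Consider a segment with $D^0=D^1$ and $w_1-w_0=O(1/\sigma)$.*

*(a) If $\Phi_1=\Phi_0$ for all large $s$, then $p^0=p^1$.*

*(b) If $\sigma^n(\Phi_1-\Phi_0)\to\alpha$ for an integer $n\ge1$ and a real $\alpha$, then*

$$\lim_{z\to\infty}z^n\int_0^\infty\frac{dt}t\,e^{-zt}H(e^{-\bar\xi t})=\alpha .$$

*Proof.* Put $z=\sigma/w_0(s)$. This is continuous in $s$ and asymptotic to $\sigma$, so every large $z$ arises from some $s$. Choose one such $s$. By Lemma 2 and the mean value theorem, there is a $\theta$, depending on $z$, for which

$$\Phi_1-\Phi_0=\int_0^\infty\frac{dx}x\,e^{-\sigma x}H(\phi(x)).\tag{16}$$

Let $a_*(x)=\langle e^{-x\xi}\rangle$. On the complex disc $|x|\le\epsilon/3$, with $\epsilon$ from Eq. (2),

$$|\phi(x)-a_*(x)|\le|x|\big\langle(\xi-Z)e^{|x|\xi}\big\rangle\le|x|\,\langle\xi-Z\rangle^{1/2}\big\langle\xi e^{2|x|\xi}\big\rangle^{1/2}\to0$$

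uniformly. Since $a_*'(0)=-\bar\xi\ne0$, the local inverse $\phi^{-1}$ exists for large $z$ on a fixed disc about $1$, and converges there to $a_*^{-1}$.

We choose a reference function and an exponent:

$$\text{(a)}\quad a=a_*,\ \ \kappa=\tfrac12;\qquad\qquad\text{(b)}\quad a(t)=e^{-\bar\xi t},\ \ \kappa=\tfrac14 .$$

The function $X=\phi^{-1}\circ a$ is analytic on a fixed disc about $0$ and real on the real axis. It satisfies $X(0)=0$ and $X'(0)=1/w_\theta$. It converges uniformly to $a_*^{-1}\circ a$, which in (a) is the identity. Cauchy's estimates give

$$\frac{tX'(t)}{X(t)}=1+O(|t|),\qquad X(t)-\frac t{w_\theta}=\begin{cases}o(1)\,t^2&\text{in (a)},\\ O(|t|^2)&\text{in (b)},\end{cases}$$

where $o(1)$ refers to $z\to\infty$. By Lemma 3(ii), $\sigma/w_\theta=z+O(1)$.

Fix $K\ge1$, and let $\tau$ be as in Lemma 4. Then $z\tau^2$ is bounded in (a) and tends to zero in (b). In both cases, therefore,

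$$b_z(t)=e^{zt-\sigma X(t)}\,\frac{tX'(t)}{X(t)}\to1\quad\text{uniformly on }|t|\le2\tau .$$

By Eq. (10), both $H(\phi(x))/x$ and $f(t)=H(a(t))/t$ are bounded by $m\bar\xi$ on the positive axis. So the part $x>X(\tau)$ of Eq. (16) is $O(e^{-z\tau})$. Substituting $x=X(t)$ in the remaining part, we obtain

$$\int_0^\tau f(t)e^{-zt}b_z(t)\,dt=\Phi_1-\Phi_0+O\big(e^{-3Kz^\kappa}\big).\tag{17}$$

For (b), put $f_1(t)=\alpha t^{n-1}e^{-t}/(n-1)!$. This function has constant sign, so

$$\int_0^\tau f_1(t)e^{-zt}b_z(t)\,dt=\alpha z^{-n}+o(z^{-n}).$$

Apply Lemma 4 to a constant multiple of $f-f_1$. By Eq. (17), $E(z)=o(z^{-n})$, so the Laplace transform of $f-f_1$ is $o(z^{-n})$. The transform of $f_1$ is $\alpha(z+1)^{-n}$, which proves (b).

For (a), let $F$ be the Laplace transform of $f$. Equation (17) and Lemma 4 hold for every $K$. Hence $F(z)=O(e^{-L\sqrt z})$ on the positive axis, for every $L>0$. On the other hand, Eq. (13) gives

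$$F(z)=\sum_k(p_k^1-p_k^0)\Big\langle\int_0^{\xi_1+\dots+\xi_k}\frac{du}{z+u}\Big\rangle .$$

If $\operatorname{Re}\omega\ge1$ and $u\ge0$, then $|\omega^2+u|=|\omega+i\sqrt u|\,|\omega-i\sqrt u|\ge1$. So $F(\omega^2)$ is analytic and bounded by $2m\bar\xi$ on this half plane.

The function $e^{L\omega}F(\omega^2)$ is of exponential type. It is bounded on the line $\operatorname{Re}\omega=1$ and on the half line $\omega\ge1$. The Phragmén–Lindelöf principle, applied to the two quadrants and then to the half plane, bounds it by $2m\bar\xi e^L$. Letting $L\to\infty$ gives $F=0$, and thus $f=0$. The power series $H$ then vanishes on an interval, so $p^0=p^1$. ∎

## V. RESULTS

All statements hold separately for $\mathbf A$ and for $\mathbf C$. Recall that condition (2) concerns $\mu$ for $\mathbf A$ and $\mu^2$ for $\mathbf C$.

**Theorem 1 (known strengths).** *Let $p$ and $\tilde p$ have finite positive means, and let $D\ne\delta_0$ satisfy Eq. (2). If $\rho[p,D]=\rho[\tilde p,D]$, then $p=\tilde p$.*

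*Proof.* By Eq. (9) the mean degrees agree, so a segment joins the two ensembles. Apply Lemma 3(i) and Proposition 5(a). ∎

If $D$ is unknown, one spectrum is not enough, even for bounded degrees and bounded positive strengths. To see this, take a gas of dimers, $\tilde p_1=1$. A dimer has eigenvalues $0,2\mu$ for $\mathbf A$ and $\pm\mu$ for $\mathbf C$.

- In case A, remove each bond of an infinite chain with $\mu=1$ with probability $1/2$. This gives $(p_0,p_1,p_2)=(\frac14,\frac12,\frac14)$. There is one cluster for every two vertices, so $\rho=\frac12\delta_0+\frac12\rho'$, with $\rho'$ a probability law on $(0,4]$. Dimers with $2\mu\sim\rho'$ have the same spectrum.
- In case C, the Cayley tree $p_3=1$ with $\mu=1$ has a symmetric density of states with bounded support and no atoms [16]. Dimers whose strengths are distributed as $|\lambda|$ have the same spectrum.

A second dilution removes every such ambiguity.

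**Theorem 2 (two spectra).** *Let $p$ and $\tilde p$ have finite positive means, and let $D$ and $\tilde D$ be laws on $(0,\infty)$ satisfying Eq. (2). If*

$$\rho[p,D_\eta]=\rho[\tilde p,\tilde D_\eta]$$

*for two different values of $\eta\in(0,1]$, then $p=\tilde p$ and $D=\tilde D$.*

*Proof.* The mean degrees are not yet known to agree. By symmetry, assume $r=m/\tilde m\le1$. Equation (9) gives $\langle\xi\rangle_{\tilde D}=r\langle\xi\rangle_D$.

Suppose that $\tilde D\ne D_r$. By Eq. (2), both laws are determined by the moments of $\xi$. So there is a smallest $n\ge1$ for which

$$d=\langle\xi^n\rangle_{\tilde D}-r\langle\xi^n\rangle_D\ne0,$$

and we have just seen that $n\ge2$.

Let $\eta$ be either of the two given values, and consider

$$\mathrm I=(p,D_\eta),\qquad \mathrm{II}=(\tilde p^{[r]},D_\eta),\qquad \mathrm{II}'=(\tilde p,D_{r\eta}),\qquad \mathrm{III}=(\tilde p,\tilde D_\eta).$$

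The ensembles I and III have the same spectrum by assumption, and II and II′ do by Eq. (4). A segment joins I to II along which only the degrees change. Another joins II′ to III along which only the strengths change.

On the second segment, $H=0$ and $D^1-D^0=\eta(\tilde D-D_r)$. Expand the logarithm in Eq. (11) to order $n$. The terms of lower order vanish. Since $0\le Q\le2$, the remainder is $O(\sigma^{-n-1})$. Moreover $Q\to Q_\infty$ in probability, with $Q_\infty=2$ in case A and $Q_\infty=1$ in case C. Integration over $\theta$ gives

$$\sigma^n(\Phi_{\mathrm{II}}-\Phi_{\mathrm I})=-\sigma^n(\Phi_{\mathrm{III}}-\Phi_{\mathrm{II}'})\to\eta\beta,\qquad\beta=\frac{(-1)^n\tilde m\,d\,Q_\infty^n}{2n}\ne0 .$$

Applying Lemma 3(i) to the pairs (I, III), (III, II′) and (II′, II) shows that $w_{\mathrm{II}}-w_{\mathrm I}=O(1/\sigma)$. Proposition 5(b) therefore applies to the first segment. There $\bar\xi=\eta\langle\xi\rangle_D$, and $H$ is the difference of the generating functions of $p$ and $\tilde p^{[r]}$, which does not depend on $\eta$. Define

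$$\mathcal H(z)=\int_0^\infty\frac{dt}t\,e^{-zt}H\big(e^{-\langle\xi\rangle_Dt}\big).$$

The proposition gives $z^n\mathcal H(z/\eta)\to\eta\beta$, that is,

$$\lim_{z\to\infty}z^n\mathcal H(z)=\eta^{1-n}\beta.\tag{18}$$

The left side does not depend on $\eta$. Since $n\ge2$ and $\beta\ne0$, Eq. (18) cannot hold for two different values of $\eta$.

Hence $\tilde D=D_r$. As $\tilde D$ has no atom at zero, $r=1$ and $\tilde D=D$. Theorem 1, applied with the strength law $D_\eta$, now gives $p=\tilde p$. ∎

If one of the two spectra belongs to the undiluted network, the other dilution $\eta<1$ need not be known in advance. It is the ratio of the two limits in Eq. (9).

Under uniform bounds on the ensemble, approximate spectra also give approximate information.

**Corollary.** *Fix $M>1$ and two different values $\eta_1,\eta_2\in(0,1]$. Consider the ensembles with $m\ge1/M$, with $\sum_kk^{1+1/M}p_k\le M$, and with $D$ supported in $[1/M,M]$. Within this class, $(p,D)$ depends continuously on $(\rho[p,D_{\eta_1}],\rho[p,D_{\eta_2}])$ in the weak topologies.*

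*Proof.* The class is compact, and $m$ and $q$ are continuous on it. The laws $q$ form a tight family, so the constants in Lemma 1 can be chosen uniformly. For large $s$, $R(s)$ is then the uniform limit of the transforms of $\rho^{(g)}$, each of which is continuous in $(p,D)$. The spectra are tight because $m\bar\xi$ is bounded, so they too are continuous in $(p,D)$. By Theorem 2 the map to the pair of spectra is injective. A continuous injection of a compact space into a metric space has a continuous inverse on its image. ∎

## VI. CONCLUSIONS

We have studied the inverse of the map from $(p,D)$ to $\rho$ constructed in Ref. [2]. For uncorrelated networks with finite mean degree and positive strengths obeying Eq. (2), spectra at two dilutions determine the ensemble, and the number two cannot be lowered. When the percolation threshold is positive, both spectra may be taken arbitrarily far below it. The relaxation of finite clusters then fixes the threshold, the cluster size distribution and the spectrum at every other dilution.

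The degree distribution needs no regularity and no moment beyond the first, but the assumption on the strengths is a real restriction of our proof. It covers the case $\mu=1$ of Ref. [2]. It does not cover the heavy-tailed law $D(\mu)=\mu^{-2}e^{-1/\mu}$ also used there, for which $a_*$ is not analytic at the origin. We leave open the uniqueness question for such strengths, as well as a quantitative rate in the Corollary.
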